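# Exact Worst-Case Uniform Convergence Rates for Deconvolution Estimators From Repeated Measurements: The Role of Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Zhang (2025, *Econometric Theory* 41(5), 1196–1228) bounded the uniform errors of four characteristic function estimators in the repeated measurements model, two due to Li and Vuong (1998) and two of their own. This paper finds the exact worst-case rates of all four. It keeps their two-sided smoothness conditions, assumes $p>2$ moments instead of more than three, and weakens their restriction on the frequency range. Every rate is faster than the earlier bound, and in general it depends on $p$. The dependence comes from a sharp bound on the logarithmic derivative of a characteristic function, which also disproves a conjecture of Chen and Zhang. The Li–Vuong rates remain valid when one error is only mean independent. If no supersmooth exponent exceeds one, they are minimax in that larger model up to at most the square root of a logarithm, and exactly so when both distributions are ordinary smooth.

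**Keywords:** nonparametric deconvolution; Kotlarski's identity; rate of convergence; minimax lower bound.

**JEL codes:** C13, C14.

## 1 Introduction

Economic variables are often observed only through noisy proxies. When two proxies with independent errors are available, the identity of Kotlarski (1967) recovers the distributions of both the latent variable $X$ and the error $\epsilon$. It therefore removes the requirement of classical deconvolution (Fan 1991) that the error distribution be known. Applications include earnings dynamics (Bonhomme and Robin 2010) and auctions (Krasnokutskaya 2011).

Li and Vuong (1998) (LV, hereafter) turned the identity into estimators of the characteristic functions $\varphi_X$ and $\varphi_\epsilon$, and bounded their errors uniformly on growing intervals $[-T,T]$. Kurisu and Otsu (2022a) improved these bounds. Chen and Zhang (2025) (CZ, hereafter) improved them again and proposed a second pair of estimators.[^1] CZ also conjectured that $\varphi_X'/\varphi_X$ is bounded for ordinary smooth distributions and polynomially bounded for supersmooth ones, which would give still faster rates.

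Restrictions on this logarithmic derivative are common. Schennach (2004b) and Evdokimov (2010) impose growth conditions on it. Comte and Kappus (2015) obtain integrated squared error rates for a regularized LV estimator under a square integrability condition on a logarithmic derivative. In a related alignment model, Al-Ghattas et al. (2025, Theorem 3.4) obtain a better uniform bound when the derivative is bounded. In another direction, Kurisu and Otsu (2022b) linearize the density estimators and deduce confidence bands and faster rates.

The goal of this paper is to determine what the smoothness and moment conditions alone imply. It makes three contributions, under two-sided smoothness bounds, $p>2$ moments and a growth restriction on $T$ weaker than that of CZ.

First, all sixteen bounds of CZ (four estimators in four cases) are improved. For example, if $|\varphi_X|$ and $|\varphi_\epsilon|$ decay like $|t|^{-\beta_x}$ and $|t|^{-\beta_\epsilon}$, the bound for the LV estimator of $\varphi_X$ goes from
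$$n^{-1/2}T^{\beta_x+\beta_\epsilon+1}\log T\qquad\text{to}\qquad n^{-1/2}T^{\beta_\epsilon+1/2+(\beta_x\wedge\beta_\epsilon)/p}.$$

Second, none of the new bounds can be improved by any factor tending to zero. The distributions that show this also disprove the conjecture of CZ.

Third, the dependence on $p$ is unavoidable for every estimator when one error is only mean independent, as in Schennach (2004a). If no supersmooth exponent exceeds one, the LV estimators attain the minimax rate in that model up to at most a factor $\sqrt{\log T}$. No minimax claim is made under full independence.

Section 2 introduces the model and the estimators, and Section 3 states the results. Section 4 explains informally why moments enter the rates, and Section 5 concludes. The Appendix contains the proofs.

[^1]: All comparisons with CZ, and all references to their numbered statements, use the working paper version of September 2022.

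## 2 The Model and The Estimators

We observe an i.i.d. sample of size $n$ from
$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .$$
Throughout, $\varphi_\epsilon$ is the characteristic function of $\epsilon_2$.

**Assumption 1.** *The variables $X,\epsilon_1,\epsilon_2$ are independent, and $\epsilon_1,\epsilon_2$ have a common distribution with mean zero.*

Let $\mathbb E_n$ denote the sample mean and let $\hat\varphi_{Y_1}(t)=\mathbb E_ne^{\mathrm itY_1}$. The LV estimators are
$$\hat\varphi_X(t)=\exp\left(\int_0^t\frac{\mathbb E_n[\mathrm iY_1e^{\mathrm isY_2}]}{\mathbb E_n[e^{\mathrm isY_2}]}ds\right),\qquad \hat\varphi_\epsilon(t)=\frac{\hat\varphi_{Y_1}(t)}{\hat\varphi_X(t)}.$$
The CZ estimators apply Kotlarski's identity to $(Y_1,Y_1-Y_2)$, in a form also used by Evdokimov (2010):
$$\tilde\varphi_\epsilon(t)=\exp\left(\int_0^t\frac{\mathbb E_n[\mathrm iY_1e^{\mathrm is(Y_1-Y_2)}]}{\mathbb E_n[e^{\mathrm is(Y_1-Y_2)}]}ds-\mathrm it\,\mathbb E_nY_1\right),\qquad \tilde\varphi_X(t)=\frac{\hat\varphi_{Y_1}(t)}{\tilde\varphi_\epsilon(t)}.$$
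An estimator may be defined arbitrarily when a denominator vanishes. Under the conditions below, the probability of this event tends to zero.

## 3 Main Results

For $j\in\{x,\epsilon\}$ and $t\ge1$, let $m_j$ be either *ordinary smooth* (OS) or *supersmooth* (SS):
$$\begin{aligned}\text{OS:}&\quad m_j(t)=t^{-\beta_j},&&\beta_j>1,\ \rho_j:=0;\\ \text{SS:}&\quad m_j(t)=t^{\beta_j}\exp(-t^{\rho_j}/\mu_j),&&\beta_j\in\mathbb R,\ \rho_j,\mu_j>0.\end{aligned}$$
Define
$$\ell_j(t)=t^{1-\rho_j},\qquad \kappa_j=\ell_j\wedge\ell_j^{1/2},\qquad \Lambda_j=m_j^{-1/p},\qquad \kappa=\kappa_x\wedge\kappa_\epsilon,\qquad\Lambda=\Lambda_x\wedge\Lambda_\epsilon .$$
These functions are extended to $\mathbb R$ by evaluating them at $1\vee|t|$. The length $\ell_j(t)$ is the distance over which $m_j$ changes by a constant factor.

**Assumption 2.** *On $\mathbb R$, $M^{-1}m_x\le|\varphi_X|\le Mm_x$ and $M^{-1}m_\epsilon\le|\varphi_\epsilon|\le Mm_\epsilon$.*

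**Assumption 3.** *The moments $\mathbb E|X|^p$, $\mathbb E|\epsilon_1|^p$ and $\mathbb E|\epsilon_2|^p$ are at most $M$, where $p>2$.*

Assumption 2 holds for some $M$ exactly when the non-vanishing and smoothness conditions of CZ hold. Their moment condition is Assumption 3 with $p>3$. The four cases are:

- Case 1: $m_x$ and $m_\epsilon$ are OS.
- Case 2: $m_x$ is OS and $m_\epsilon$ is SS.
- Case 3: $m_x$ is SS and $m_\epsilon$ is OS.
- Case 4: $m_x$ and $m_\epsilon$ are SS.

Let $T=T_n\to\infty$ and $\|f\|_T=\sup_{|t|\le T}|f(t)|$. In rates and order bounds, the functions defined above are evaluated at $T$ when no argument is shown. The symbol $\lambda[\cdot]$ equals $\sqrt{\log T}$ if the condition in brackets holds, and $1$ otherwise.

### 3.1 Faster Rates in All Four Cases

Define
$$\hat R_X=\begin{cases}\kappa\Lambda/m_\epsilon&\text{in Case 2},\\[2pt] (1+\kappa\Lambda)\,\lambda[\rho_\epsilon<\rho_x\wedge1]/m_\epsilon&\text{otherwise},\end{cases}\qquad \hat R_\epsilon=\frac{(1+\kappa\Lambda)\,\lambda[\rho_x<\rho_\epsilon\wedge1]}{m_x},$$
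$$\tilde R_X=\frac{\lambda[\rho_\epsilon<1]}{m_\epsilon}+\frac{\kappa_\epsilon\Lambda_\epsilon m_x}{m_\epsilon^2},\qquad \tilde R_\epsilon=\frac{\kappa_\epsilon\Lambda_\epsilon}{m_\epsilon}.$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) If*
$$n^{-1/2}(1+\kappa\Lambda)/(m_xm_\epsilon)\to0,\tag{1}$$
*then $\|\hat\varphi_X-\varphi_X\|_T=O_P(n^{-1/2}\hat R_X)$ and $\|\hat\varphi_\epsilon-\varphi_\epsilon\|_T=O_P(n^{-1/2}\hat R_\epsilon)$.*

*(ii) If*
$$n^{-1/2}\kappa_\epsilon\Lambda_\epsilon/m_\epsilon^2\to0,\tag{2}$$
*then $\|\tilde\varphi_X-\varphi_X\|_T=O_P(n^{-1/2}\tilde R_X)$ and $\|\tilde\varphi_\epsilon-\varphi_\epsilon\|_T=O_P(n^{-1/2}\tilde R_\epsilon)$.*

*The bounds are uniform over the distributions satisfying the assumptions with given $m_x,m_\epsilon,p,M$.*

### 3.2 Sharpness of the Rates

**Theorem 2.** *For every $m_x,m_\epsilon$ and $p>2$ there is an $M_0$ with the following property. Take any of the four estimators, with its rate $R$ from Theorem 1. Let $T_n\to\infty$ satisfy the corresponding condition (1) or (2), and let $0<\delta_n\to0$. Then there is a distribution, not depending on $n$ and satisfying Assumptions 1–3 with $M=M_0$, under which the uniform error on $[-T_n,T_n]$ is not $O_P(\delta_nn^{-1/2}R)$.*

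Thus the powers of $T$, the exponential factors and the logarithms in Theorem 1 are all exact. The factors $\Lambda_j$ come from the next result, whose first part is a local form of the classical Landau–Kolmogorov inequality.

**Proposition 1.** *(i) If $X$ satisfies its conditions in Assumptions 2 and 3, then $|\varphi_X'(t)/\varphi_X(t)|\le C\,m_x(t)^{-1/p}$ for all $t$, where $C$ depends only on $m_x,p,M$. The same holds for $\epsilon$.*

*(ii) For every positive function $\delta(t)\to0$, some $X$ satisfying these conditions (for a suitable $M$) has*
$$\limsup_{t\to\infty}\frac{|\varphi_X'(t)/\varphi_X(t)|}{\delta(t)\,m_x(t)^{-1/p}}=\infty .$$

By part (ii), whatever the value of $p$, the logarithmic derivative can be unbounded in the OS case and can exceed every polynomial in the SS case. Both halves of the conjecture in Remark 3 of CZ are therefore false.

### 3.3 Minimax Optimality Under Mean Independence

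The identity behind $\hat\varphi_X$ needs less than Assumption 1, as Schennach (2004a) observed.

**Assumption 4.** *$X$ and $\epsilon_2$ are independent, $\mathbb E[\epsilon_1\mid X,\epsilon_2]=0$, and $\mathbb E[\epsilon_1^2q(Y_2)]\le M\int q$ for every measurable $q\ge0$.*

Given Assumptions 2 and 3, the last condition holds, with a larger $M$, whenever $\mathbb E[\epsilon_1^2\mid X,\epsilon_2]\le C(1+X^2+\epsilon_2^2)$. So Assumption 4 is weaker than Assumption 1 and allows heteroskedasticity. Let $\mathcal M$ be the set of distributions satisfying Assumptions 2–4.

**Theorem 3.** *Suppose that (1) holds.*

*(i) The bounds of Theorem 1(i) hold uniformly over $\mathcal M$, provided $Y_2$ replaces $Y_1$ in the numerator $\hat\varphi_{Y_1}$ of $\hat\varphi_\epsilon$.*

*(ii) Let $\rho_x\vee\rho_\epsilon\le1$ and let $M$ be large enough. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\bar\varphi}\ \sup_{P\in\mathcal M}P\left(|\bar\varphi(T)-\varphi_X(T)|\ge c\,n^{-1/2}\kappa\Lambda/m_\epsilon\right)\ge\tfrac14,$$
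*where the infimum is over all estimators. The same holds for $\varphi_\epsilon$, with $m_x$ in place of $m_\epsilon$.*

*(iii) In Case 4 with $\rho_x\vee\rho_\epsilon>1$, part (ii) holds with the thresholds multiplied by $T^{-C}$ for some constant $C$.*

In the setting of part (ii), the upper and lower bounds differ at most by the factor $\lambda[\cdot]$. They coincide when $\rho_x=\rho_\epsilon\le1$, and in particular throughout Case 1.

### 3.4 Summary of Results and Some Remarks

**Table 1: Comparison of uniform convergence rates, up to the common factor $n^{-1/2}$**

| | CZ, all cases | Theorem 1, Case 1 | Theorem 1, Case 2 | Theorem 1, Case 3 |
|---|---|---|---|---|
| $\hat\varphi_X$ | $\dfrac{T\log T}{m_xm_\epsilon}$ | $T^{\beta_\epsilon+\frac12+\frac{\beta_x\wedge\beta_\epsilon}p}$ | $\kappa_\epsilon T^{\beta_x/p}/m_\epsilon$ | $(1+\kappa_xT^{\beta_\epsilon/p})T^{\beta_\epsilon}\sqrt{\log T}$ |
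| $\hat\varphi_\epsilon$ | $\dfrac{T\log T}{m_x^2}$ | $T^{\beta_x+\frac12+\frac{\beta_x\wedge\beta_\epsilon}p}$ | $(1+\kappa_\epsilon T^{\beta_x/p})T^{\beta_x}\sqrt{\log T}$ | $(1+\kappa_xT^{\beta_\epsilon/p})/m_x$ |
| $\tilde\varphi_X$ | $\Big(\dfrac1{m_\epsilon}\vee\dfrac{Tm_x}{m_\epsilon^3}\Big)\log T$ | $T^{\beta_\epsilon}\sqrt{\log T}+T^{(2+\frac1p)\beta_\epsilon-\beta_x+\frac12}$ | $\kappa_\epsilon T^{-\beta_x}m_\epsilon^{-2-1/p}$ | $T^{\beta_\epsilon}\sqrt{\log T}$ |
| $\tilde\varphi_\epsilon$ | $\dfrac{T\log T}{m_\epsilon^2}$ | $T^{(1+\frac1p)\beta_\epsilon+\frac12}$ | $\kappa_\epsilon m_\epsilon^{-1-1/p}$ | $T^{(1+\frac1p)\beta_\epsilon+\frac12}$ |

*Note: the rates in Case 4 are the general expressions of Section 3.1, with $1+\kappa\Lambda$ replaced by $\kappa\Lambda$.*

Three points follow from the comparison.

First, the gain over CZ is at least a factor of order $T^{1/2}m_x^{-(1-1/p)}$ for both LV estimators. It is at least of order $T^{1/2}m_\epsilon^{-(1-1/p)}$ for $\tilde\varphi_\epsilon$ and for the second term of $\tilde R_X$. These gains are exponential when the relevant distribution is SS. The first term of $\tilde R_X$ improves only logarithmically.

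Second, (1) and (2) are weaker than the conditions of CZ, which are $n^{-1/2}T\log T/(m_x^2m_\epsilon)\to0$ and $n^{-1/2}T\log T/m_\epsilon^3\to0$. With $\beta_x=\beta_\epsilon=2$ and $p=4$ in Case 1, all four bounds fall from $n^{-1/2}T^5\log T$ to $n^{-1/2}T^3$. The condition $T^7\log T=o(\sqrt n)$ becomes $T^5=o(\sqrt n)$.

Third, the bound of CZ for $\hat\varphi_\epsilon$ involves only the smoothness of $X$, whereas the exact rate in general depends on both distributions.

**Remark 1 (The density functions).** Let $\varphi_K$ be bounded, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Multiplying any of the four estimators by $\varphi_K(t/T)$ and inverting gives a density estimator. Under the conditions of Theorem 1, its uniform error is $O_P(n^{-1/2}TR+\int_{T/2}^\infty m_j)$, where $m_j$ belongs to the target. The gains above therefore carry over to the stochastic term. These density bounds are not claimed to be sharp.

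## 4 A Heuristic Explanation for the Role of Moments

This section is informal and is not used in the proofs. Consider $\hat\varphi_X$ in Case 1, and put $A=\varphi_X'/\varphi_X$ and $b=\varphi_X\varphi_\epsilon$. To first order,
$$\frac{\hat\varphi_X(T)}{\varphi_X(T)}-1\approx(\mathbb E_n-\mathbb E)\int_0^T\frac{(\mathrm iY_1-A(s))e^{\mathrm isY_2}}{b(s)}\,ds .$$
Sampling errors at distant frequencies are nearly uncorrelated, so the integral costs a factor $\sqrt T$ rather than $T$. Bounding the variance of the whole integral in this way is an idea used by Comte and Kappus (2015).

The remaining question is the size of $A$. Placing mass $m_x(T)$ near a remote point $L$ can multiply $\varphi_X(s)$ by $1+\theta e^{\mathrm iLs}$ for $s$ near $T$. This is compatible with the smoothness condition and makes $|A|$ of order $L$. The moment condition allows it as long as $m_x(T)L^p\le1$, that is, $L\le\Lambda_x$.

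If only $\varphi_X$ oscillates, $A/b$ averages out. If $\epsilon$ also has a small mass near $-L$, the two oscillations resonate and $A/b$ has a local average of order $L/|b|$. Both masses must respect the moment condition, which explains the factor $\Lambda_x\wedge\Lambda_\epsilon$. For the CZ estimators the relevant pair is $(\epsilon_1,-\epsilon_2)$, so the resonance is automatic.

## 5 Conclusions

Under two-sided smoothness bounds, $p>2$ moments and conditions (1) and (2), this paper gives the exact worst-case uniform rates of the LV and CZ estimators. The rates depend on the tails because smoothness and moments together control the logarithmic derivative only up to $m_j^{-1/p}$. Under mean independence, and with supersmooth exponents at most one, no estimator avoids this dependence. The exact minimax rate under mean independence for larger exponents is not determined here.

## A Proofs of the Main Results

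### A.1 Notation and Tools

Write $\mathbb G_n=\sqrt n(\mathbb E_n-\mathbb E)$. Constants in $\lesssim$ and $\asymp$ depend only on $m_x,m_\epsilon,p,M$. All stochastic bounds are uniform over the assumptions, so they also apply to distributions that change with $n$. By conjugate symmetry, suprema are taken over $t\in[0,T]$.

Both pairs of estimators are treated through a triple $(U,V,W)$ with indices $(u,v)$:
$$\text{LV: }(X,\epsilon_2,Y_1),\ (u,v)=(x,\epsilon);\qquad\text{CZ: }(\epsilon_1,-\epsilon_2,Y_1-\mathbb EX),\ (u,v)=(\epsilon,\epsilon).$$
In each case $U$ and $V$ are independent and $\mathbb E[W\mid U,V]=U$. Put $Z=U+V$, $m=m_um_v$ and $\rho=\rho_u\vee\rho_v$. In this Appendix $\ell,\kappa,\Lambda$ denote the minima over the indices $u,v$. Conditions (1) and (2) then both read
$$n^{-1/2}(1+\kappa\Lambda)/m\to0,\tag{A.1}$$
which is assumed throughout. It implies that $n\ge T^4$ eventually, and that $T$ is at most a power of $\log n$ if $\rho>0$.

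Since $m_u$ and $m_v$ are integrable, $U$ and $V$ have bounded densities. For $q\ge0$ this gives $\mathbb E[(1+U^2)q(Z)]\le\mathbb E[1+U^2]\,\|f_V\|_\infty\int q$, and likewise for $V$. The variable $W-U$ is either independent of $Z$ or covered by Assumption 4. Hence, for $S\in\{1,W,Z-W\}$,
$$\mathbb E[S^2q(Z)]\lesssim\int q\quad(q\ge0),\qquad \mathbb E|S|^p+\mathbb E|Z|^p\lesssim1.\tag{A.2}$$

The following facts come from differentiation and l'Hôpital's rule.

- **(E1)** $m_j(s)\asymp m_j(t)$ if $|s-t|\le\ell_j(t)/2$, and $m_j(t)\lesssim m_j(s)$ if $0\le s\le t$. For each fixed $r$ and $t>1$, $|m_j^{(r)}(t)|\lesssim m_j(t)\ell_j(t)^{-r}$.
- **(E2)** $\int_0^t(t-s)^r/m(s)\,ds\lesssim\ell(t)^{r+1}/m(t)$ for $r=0,1$.
- **(E3)** Every product of real powers of $t$, $\log t$, $m_x(t)$ and $m_\epsilon(t)$ is eventually monotone.

Three published results are used.

**(T1)** The Carleson–Hunt inequality (Carleson 1966; see Grafakos 2014, Chapter 6). For $q\in L^2(0,\infty)$,
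$$\int\sup_{t>0}\Big|\int_0^tq(s)e^{\mathrm isz}ds\Big|^2dz\le C\int|q|^2 .$$

**(T2)** Lemma 19.34 of van der Vaart (1998). Let a class $\mathcal F$ have envelope $F$ and $L^2(P)$ bracketing numbers $N_{[\,]}$, and let $\mathbb Ef^2<\delta^2$ on $\mathcal F$. With $a=\delta/\sqrt{1\vee\log N_{[\,]}(\delta)}$,
$$\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\le C\int_0^\delta\sqrt{1\vee\log N_{[\,]}(\varepsilon)}\,d\varepsilon+C\sqrt n\,\mathbb E[F1\{F>\sqrt n\,a\}].$$
In particular, suppose $\mathbb Ef^2\lesssim1$ and $N_{[\,]}(\varepsilon)\lesssim K\varepsilon^{-C}$ for $\varepsilon\le1$, where $K\ge2$. Then for $r\in\{2,p\}$,
$$\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\lesssim\sqrt{\log K}+n^{1-r/2}(\log K)^{(r-1)/2}\,\mathbb EF^r.\tag{A.3}$$
Complex classes are handled through their real and imaginary parts.

**(T3)** Yurinskii's coupling (Pollard 2002, Chapter 10). Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^k$, let $\delta>0$, and put $B=k\delta^{-3}\sum_l\mathbb E|\xi_l|^3$. On a suitable probability space there is a centered Gaussian vector $\mathcal G$, with the covariance of $\sum_l\xi_l$, such that
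$$P\Big(\Big|\sum_l\xi_l-\mathcal G\Big|>3\delta\Big)\le CB(1+|\log B|/k).$$

### A.2 Proof of Proposition 1(i)

Let $P$ be the Taylor polynomial of $s\mapsto\varphi_X(t+s)$ at $0$, of degree $\lceil p\rceil-1$. Then $|\varphi_X(t+s)-P(s)|\le2M|s|^p$.

Take $s_0=c\,m_x(t)^{1/p}$, with $c$ so small that $s_0\le\ell_x(t)/2$ for all $t$. By (E1), $|P|\lesssim m_x(t)$ on $[-s_0,s_0]$. All norms on polynomials of a fixed degree are equivalent, so rescaling gives
$$|\varphi_X'(t)|=|P'(0)|\lesssim m_x(t)/s_0 .$$
Dividing by $|\varphi_X(t)|\ge m_x(t)/M$ proves the claim. $\square$

### A.3 Proofs of Theorem 1 and Theorem 3(i)

Let $t_0=0$. For $k\ge1$, let $t_k=2^{k-1}$ if $\rho=0$, and $t_k=k^{1/(\rho\wedge1)}$ if $\rho>0$. The blocks $I_k=[t_k,t_{k+1}]$ have length of order $\ell(t_k)\vee1$. If $\rho<1$, the functions $m$ and $\kappa$ vary by bounded factors on each block.

Say that a positive function $F$ *grows geometrically* if $F(s)\lesssim e^{-c(k-l)}F(t)$ whenever $s\le t$, $s\in I_l$ and $t\in I_k$. The function $\kappa/m$ has this property. If $j\in\{u,v\}$ and $\rho_j\ge\rho\wedge1$, so do $\kappa/m_j$ and every positive power of $1/m_j$.

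**Lemma 1.** *(i) Let $S\in\{1,W,Z-W\}$, and let $q$ be nonrandom with $|q|\le1$. There are random variables $\Xi_k\ge0$ such that*
$$\Big|\mathbb G_n\Big[S\int_0^t\frac{q(s)e^{\mathrm isZ}}{\varphi_Z(s)}ds\Big]\Big|\le\Xi_k\frac{\kappa(t)}{m(t)}\qquad(t\in I_k\cap[0,T]),$$
*with $\mathbb E\Xi_k\lesssim1$. If $\rho>0$, then also $\mathbb E\max_{k:\,t_k\le T}\Xi_k\lesssim\sqrt{\log T}$.*

*(ii) For $Y\in\{Y_1,Z\}$ and $j\in\{u,v\}$,*
$$\mathbb E\sup_t\frac{|\mathbb G_ne^{\mathrm itY}|}{m_j(t)}\lesssim\frac{\lambda[\rho_j<1]}{m_j(T)} .$$
*The same holds with $(m,\rho)$ in place of $(m_j,\rho_j)$.*

*Proof.* (i) First let $\rho<1$. Let $\mathcal F_k$ consist of the functions
$$S\,\frac{m(t_k)}{\kappa(t_k)}\int_{t_k}^t\frac{q(s)e^{\mathrm isZ}}{\varphi_Z(s)}ds,\qquad t\in I_k .$$
Split $I_k$ into $N$ equal intervals. By (A.2), (T1) and $\kappa(t_k)^2\asymp|I_k|$, the oscillation in $t$ over one interval has second moment $\lesssim1/N$. Thus $N_{[\,]}(\varepsilon)\lesssim\varepsilon^{-2}$. Taking $N=1$ shows that $\mathcal F_k$ has an envelope with bounded second moment. This envelope is also $\lesssim|S|\sqrt T$ when $t_k\le T$.

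If $\rho\ge1$, let $\mathcal F_k=\{Se^{\mathrm isZ}:s\in I_k\}$, with envelope $|S|$. Put $\alpha=1\wedge(p/2-1)$. The oscillation over an interval of length $\delta$ is at most $2|S|(\delta|Z|)^\alpha$, and $\mathbb E[S^2|Z|^{2\alpha}]\lesssim1$ by Hölder's inequality. Thus $N_{[\,]}(\varepsilon)\lesssim\varepsilon^{-1/\alpha}$.

In both cases let $\Theta_k=\sup_{\mathcal F_k}|\mathbb G_nf|$. Inequality (A.3) with $r=2$ gives $\mathbb E\Theta_k\lesssim1$. If $\rho>0$, apply (A.3) with $r=p$ to the union of the at most $T+1$ classes with $t_k\le T$. Its last term tends to zero because $T$ is at most a power of $\log n$. Hence $\mathbb E\max_k\Theta_k\lesssim\sqrt{\log T}$.

The part of the integral over $I_l\cap[0,t]$ contributes at most $C\Theta_l\kappa(s)/m(s)$, where $s=t\wedge t_{l+1}$. For $\rho\ge1$ this uses (E2) and $\kappa=\ell$. Since $\kappa/m$ grows geometrically, we may take $\Xi_k=C\sum_{l\le k}e^{-c(k-l)}\Theta_l$.

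(ii) The function $t\mapsto e^{\mathrm itY}$ is Lipschitz with constant $|Y|$. By (A.3), $\mathbb E\sup_{t\in I}|\mathbb G_ne^{\mathrm itY}|\lesssim\sqrt{\log(2+|I|)}$ for every interval $I\subset[0,T]$. If $\rho_j<1$, take $I=[0,T]$. Otherwise sum over the intervals $[T-l-1,T-l]\cap[0,T]$, on which $1/m_j(t)\lesssim e^{-cl}/m_j(T)$. The argument for $m$ is the same. $\square$

Define
$$A=\frac{\varphi_U'}{\varphi_U},\quad b=\varphi_U\varphi_V,\quad \hat b(s)=\mathbb E_ne^{\mathrm isZ},\quad \hat a(s)=\mathbb E_n[\mathrm iWe^{\mathrm isZ}],\quad \bar L=1+\sup_{[0,T]}|A|,$$
$$\Delta(t)=\int_0^t\Big(\frac{\hat a}{\hat b}-A\Big),\qquad \Gamma(t)=\mathbb G_n\Big[\mathrm iW\int_0^t\frac{e^{\mathrm isZ}}{b(s)}ds\Big],\qquad \xi_t(Z)=\int_0^t\frac{A(s)e^{\mathrm isZ}}{b(s)}ds .$$

**Lemma 2.** *We have $\|\hat b/b-1\|_T=o_P(1)$ and*
$$\sqrt n\,\Delta(t)=\Gamma(t)-\mathbb G_n\xi_t+\mathcal R(t),\qquad \sup_tm(t)|\mathcal R(t)|=o_P(\bar L\kappa).\tag{A.4}$$
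*Moreover $\sqrt n\|\Delta\|_T=O_P(\bar L\kappa/m)$, and for $j\in\{u,v\}$,*
$$\sqrt n\sup_t\frac{m(t)}{m_j(t)}|\Delta(t)|=\begin{cases}O_P(\bar L\kappa/m_j)&\text{if }\rho_j\ge\rho\wedge1,\\ O_P\big(\bar L(1+\kappa/m_j)\sqrt{\log T}\big)&\text{otherwise.}\end{cases}\tag{A.5}$$

*Proof.* The first claim follows from Lemma 1(ii) and (A.1), since $\lambda[\rho<1]\lesssim1+\kappa$.

Because $\mathbb E[\mathrm iWe^{\mathrm isZ}]=A(s)b(s)$, we have $\sqrt n(\hat a/\hat b-A)=\nu/\hat b$, where $\nu(s)=\mathbb G_n[(\mathrm iW-A(s))e^{\mathrm isZ}]$. So the expansion in (A.4) holds with $\mathcal R(t)=\int_0^t\nu\,(b-\hat b)/(b\hat b)$. On the event $\|\hat b/b-1\|_T\le1/2$,
$$\sup_tm(t)|\mathcal R(t)|\lesssim\int_0^T\frac{|\nu(s)|\,|\hat b(s)-b(s)|}{m(s)}ds .$$
By the Cauchy–Schwarz inequality and (E2), the right side has expectation $\lesssim\bar Ln^{-1/2}\ell/m$. This is $o(\bar L\kappa)$ by (A.1), because $\ell/\kappa=1\vee\kappa$.

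For the other claims, apply Lemma 1(i) to $\Gamma$ and to $\mathbb G_n\xi_t/\bar L$. If $F$ grows geometrically, summing over the blocks gives
$$\mathbb E\max_k\sup_{t\in I_k\cap[0,T]}F(t)\Xi_k\lesssim F(T).$$
Use this with $F=\kappa/m$, and with $F=\kappa/m_j$ when $\rho_j\ge\rho\wedge1$. In the remaining case $\rho>0$. There use the bound on $\max_k\Xi_k$, together with $\sup_t\kappa(t)/m_j(t)\lesssim1+\kappa(T)/m_j(T)$, which follows from (E3). The remainder is negligible in each bound by (A.4). $\square$

Both lemmas also apply to the mirror triple $(V,U,Z-W)$. Let $\Delta^\circ$ be its version of $\Delta$. Its version of $\hat a$ is $\hat b'-\hat a$. Therefore, with probability tending to one,
$$\Delta+\Delta^\circ=\log(\hat b/b)\quad\text{on }[0,T].\tag{A.6}$$

**Step 1: The LV estimators.** We have
$$\hat\varphi_X=\varphi_Xe^{\Delta},\qquad\hat\varphi_\epsilon=\varphi_\epsilon\,(\hat\varphi_{Y_1}/b)\,e^{-\Delta}.\tag{A.7}$$
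By (E3), either $\Lambda\asymp\Lambda_x$ or $\Lambda\asymp\Lambda_\epsilon$. In the first case Proposition 1(i) gives $\bar L\lesssim\Lambda$. In the second case the same bound holds for the mirror triple, and we replace $\Delta$ by $\log(\hat b/b)-\Delta^\circ$.

In either case, the logarithm of the ratio of estimator to target is a sum of terms that are uniformly $o_P(1)$. One term satisfies (A.5) with $\bar L\lesssim\Lambda$. The others are at most of order $n^{-1/2}|\mathbb G_ne^{\mathrm itY}|/m(t)$, with $Y\in\{Y_1,Y_2\}$.

The modulus of the target is of order $m(t)/m_j(t)$, where $j=\epsilon$ for $\varphi_X$ and $j=x$ for $\varphi_\epsilon$. The stated rates now follow from (A.5), Lemma 1(ii) and the inequalities
$$\Lambda\lesssim1/m_j,\qquad\lambda[\rho_j<1]\lesssim(1+\kappa)\,\lambda[\rho_j<\rho\wedge1].$$
For $\hat\varphi_X$ in Case 2 we have $\Lambda\asymp\Lambda_x$, so only the term $\Delta$ is present. This gives the rate $\kappa\Lambda/m_\epsilon$.

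Beyond the properties of the triple, this step used only that $\hat\varphi_{Y_1}$ has mean $b$. Replacing $\hat\varphi_{Y_1}$ by $\hat b$ therefore proves Theorem 3(i).

**Step 2: The CZ estimators.** Here $\bar L\lesssim\Lambda$ and $\tilde\varphi_\epsilon=\varphi_\epsilon e^{\tilde\Delta}$, where $\tilde\Delta(t)=\Delta(t)-\mathrm it\,\mathbb E_nW$. By Lemma 2 and $T=o(\sqrt n)$, we have $\|\tilde\Delta\|_T=o_P(1)$. The functions $tm_x(t)$ and $tm_\epsilon(t)$ are bounded, so the term $t\,\mathbb E_nW$ contributes only $O_P(n^{-1/2})$ to either error. The rate for $\tilde\varphi_\epsilon$ follows from the first line of (A.5).

Next,
$$\tilde\varphi_X(t)-\varphi_X(t)=e^{-\tilde\Delta(t)}\frac{\mathbb G_ne^{\mathrm itY_1}}{\sqrt n\,\varphi_\epsilon(t)}+\varphi_X(t)\big(e^{-\tilde\Delta(t)}-1\big).\tag{A.8}$$
Lemma 1(ii) bounds the first term. For the second, define the functions $G=\kappa\Lambda m_x/m_\epsilon$ and $F=m_\epsilon^{-1+1/p}$, so that $m_x\kappa/m=GF$.

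By (E3), $G(t)\lesssim1+G(T)$ on $[0,T]$. The function $F$ grows geometrically. The function $F/\kappa$ is eventually increasing, since $\beta_\epsilon(1-1/p)>1/2$ in the OS case. Lemma 1(i) and (A.4) thus give
$$\sqrt n\sup_tm_x(t)|\Delta(t)|=O_P\Big(\frac{\bar L}{\Lambda}\cdot\frac{1+G(T)}{m_\epsilon}\Big).\tag{A.9}$$
This proves the rate for $\tilde\varphi_X$. $\square$

### A.4 The Unfavorable Distributions

**Base distributions.** Fix an even integer $J>p+1$. Let $g$ be the convolution of the standard Laplace density with the density proportional to $\big(\sin(x/8J)/x\big)^J$. Then $g$ is symmetric and $g(x)\asymp(1+|x|)^{-J}$, so $g*g\asymp g$. Its characteristic function $\varphi_g$ is nonnegative and vanishes outside $[-1/8,1/8]$.

Let $\bar m_j$ be smooth, even and positive, and equal to $m_j$ for $|s|\ge1$. All its derivatives are integrable, so its inverse Fourier transform is bounded in modulus by a multiple of $g$. For small $c>0$,
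$$\varphi_j^0=c\,\bar m_j+(1-c\,\bar m_j(0))\varphi_g$$
is therefore the characteristic function of a symmetric density lying between $g/2$ and $2g$. It satisfies $\varphi_j^0(s)\asymp m_j(s)$ and $|(\varphi_j^0)'(s)/\varphi_j^0(s)|\lesssim1+1/\ell_j(s)$.

**Bumps.** Fix a smooth $H$ with $0\le H\le1$, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. For large $T$, $d\in\{\ell_u(T),\ell_v(T)\}$ and $L\ge1\vee d^{-1}$, put
$$h(s)=H\Big(\frac{|s|-T}d\Big),\qquad\Pi(x)=c_J\sum_{k\in\mathbb Z}(1+|k|)^{-J}\,d\,g\big(d(x-kL)\big),$$
where $c_J$ makes $\Pi$ a density. Then $\Pi$ is symmetric, $\int|x|^p\Pi\lesssim L^p$, and $\varphi_\Pi$ vanishes for $|s|\ge d/8$. Also $\Pi*\Pi\lesssim\Pi$, because both $g$ and the weights $(1+|k|)^{-J}$ have this property.

Write $\check q(x)=(2\pi)^{-1}\int e^{-\mathrm isx}q(s)\,ds$ and $\|q\|_\Pi=\sup|\check q|/\Pi$. Then
$$\|q_1q_2\|_\Pi\lesssim\|q_1\|_\Pi\|q_2\|_\Pi,\qquad\|q\,e^{\mathrm ikLs}\|_\Pi\lesssim(1+|k|)^J\max_{0\le r\le J}d^r\|q^{(r)}\|_\infty.\tag{A.10}$$
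The second inequality holds for smooth $q$ supported in $\{||s|-T|\le d/2\}$, by integration by parts.

For $j\in\{u,v\}$, let $\omega_j=\max_{r\le J}d^r\|(h\varphi_j^0)^{(r)}\|_\infty$. If $d\le\ell_j(T)$, then $\omega_j\asymp m_j(T)$ by (E1). Otherwise $\rho_j$ is strictly the larger exponent, and $\omega_j\le T^Cm_j(T/2)$. Since $\Lambda^{-p}=m_u\vee m_v$, in both cases
$$\omega_j\lesssim m_j(T/8)\wedge\Lambda(T)^{-p}.\tag{A.11}$$

*Adding a bump* with parameters $(T,d,L)$ means adding
$$\theta\,h(s)\varphi_j^0(s)e^{\pm\mathrm iLs}+w_j\big(\varphi_\Pi(s)-\varphi_g(s)\big),\qquad w_j=C_1\theta\omega_j,\tag{A.12}$$
to $\varphi_U$ (with $j=u$ and sign $+$) and to $\varphi_V$ (with $j=v$ and sign $-$). For the CZ triple the two additions are complex conjugates, as required, and $X$ keeps its base distribution.

By (A.10), $C_1$ can be fixed so that the first term of (A.12) has $\Pi$-norm at most $w_j/2$. The inverse transform of (A.12) is then real, at least $w_j(\Pi/2-g)$, and at most $2w_j(\Pi+g)$ in modulus. Its integral and first moment are zero.

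Call a finite or infinite sequence of bumps *admissible* if
$$T^{(l+1)}\ge8T^{(l)},\qquad w_j^{(l+1)}\le w_j^{(l)}/2,\qquad\sum_l\big(L^{(l)}/\Lambda(T^{(l)})\big)^p\le1 .$$

**Lemma 3.** *There are fixed $\theta\in(0,1/4]$ and $M_0$ such that adding any admissible sequence to the base distributions gives mean-zero distributions satisfying Assumptions 2 and 3 with $M=M_0$. The densities of $U$ and $V$ are at least $g/4+\sum_lw_j^{(l)}\Pi^{(l)}/2$.*

*Proof.* For small $\theta$ we have $\sum_lw_j^{(l)}\le1/4$, which gives the lower bound on the densities. By (A.11), the $p$-th moments are $\lesssim1+\sum_lw_j^{(l)}(L^{(l)})^p\lesssim1$.

The functions $h^{(l)}$ have disjoint supports, so the first terms in (A.12) change $\varphi_j^0(s)$ by at most $\theta\varphi_j^0(s)$. The second terms vanish at $s$ unless $T^{(l)}\ge8|s|$. By (A.11) and the geometric decay of $w_j^{(l)}$, their sum is $\lesssim\theta m_j(s)$. For small $\theta$ the total change is at most $\varphi_j^0(s)/2$. $\square$

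Suppose $(T,d,L)$ is the last bump of a finite admissible sequence. For $|s|\ge T/4$,
$$\varphi_U=\varphi_u^0(1+\theta he^{\mathrm iLs}),\qquad\varphi_V=\varphi_v^0(1+\theta he^{-\mathrm iLs}).\tag{A.13}$$
Put $b_0=\varphi_u^0\varphi_v^0$. Then on $[T/4,2T]$,
$$\frac{A(s)}{b(s)}=\frac{L\,Q(\theta h(s),Ls)+O(\ell_u^{-1}+d^{-1})}{b_0(s)},\qquad Q(r,\alpha)=\frac{\mathrm ire^{\mathrm i\alpha}}{(1+re^{\mathrm i\alpha})^2(1+re^{-\mathrm i\alpha})}.\tag{A.14}$$

**Lemma 4.** *In this setting, let $\eta$ be smooth and supported in $[T/4,2T]$, with $\|\eta\|_\infty+\|\eta'\|_1\lesssim1$. For $t\in[T/4,2T]$,*
$$\int_0^t\frac{\eta A}b=-\mathrm iL\int_0^t\frac{\eta\,\theta^2h^2}{(1-\theta^2h^2)^2\,b_0}+O\Big(\frac1{m(t)}\Big).$$

*Proof.* Expanding in powers of $e^{\pm\mathrm i\alpha}$ shows that the mean of $Q(r,\cdot)$ over a period is
$$\bar Q(r)=-\mathrm i\sum_{k\ge1}kr^{2k}=-\frac{\mathrm ir^2}{(1-r^2)^2}.$$
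Write $Q-\bar Q=\partial_\alpha Q_1$, where $Q_1$ is smooth and periodic in $\alpha$. Then
$$L\,(Q-\bar Q)(\theta h(s),Ls)=\frac d{ds}Q_1(\theta h(s),Ls)-\theta h'(s)\,\partial_rQ_1(\theta h(s),Ls).$$
Multiply by $\eta/b_0$ and integrate by parts. The result is $O(1/m(t))$, because $1/b_0$ is increasing on $[T/4,\infty)$ and $\|h'\|_1\lesssim1$. The error term in (A.14) contributes $O(1/m(t))$ by (E2), since $\ell_u\wedge d\ge\ell$. $\square$

*Proof of Proposition 1(ii).* Use the construction with $u=v=x$, $d=\ell_x(T)$ and $L=\gamma(T)\Lambda_x(T)$. Let $\gamma(T)\to0$ so slowly that $\gamma(T)/\delta(T)\to\infty$ and $Ld\to\infty$. By (A.13), $|A(T)|\gtrsim L$ at the center of the last bump.

A later bump, with parameters $(T',d',L')$ and weight $w'$, changes $\varphi_U(T)$ and $\varphi_U'(T)$ by $O(w'L')=O(\Lambda_x(T')^{1-p})$. This tends to zero as $T'\to\infty$. A sufficiently sparse infinite admissible sequence therefore has $|A(T^{(l)})|\gtrsim L^{(l)}$ for all $l$. $\square$

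### A.5 Proof of Theorem 2

**Lemma 5.** *Let $\zeta_0=0$, and let $\zeta_1,\dots,\zeta_N$ be complex functions of one observation, with $1\le N\le T^{1/6}$. Suppose $|\zeta_k|\le C\sqrt T$ and $\operatorname{Var}(\zeta_k-\zeta_l)\ge c^2$ for $k\ne l$, where $C,c>0$ do not depend on $n$. Then, for an absolute constant $c_0>0$,*
$$\liminf_nP\Big(\max_k|\mathbb G_n\zeta_k|\ge c_0c\sqrt{\log(1+N)}\Big)\ge c_0 .$$

*Proof.* Apply (T3) in $\mathbb R^{2N}$. For fixed $\delta$ we have $B=O(N^{5/2}T^{3/2}n^{-1/2})$, which tends to zero since $n\ge T^4$. It therefore suffices to treat the corresponding complex Gaussian vector $(\mathcal G_k)$.

Let $\mathcal G'$ be an independent copy. The real Gaussian variables $\operatorname{Re}\mathcal G_k+\operatorname{Im}\mathcal G_k'$, $0\le k\le N$, are $c$-separated in $L^2$. Sudakov's minoration shows that $\mathbb E\max_k|\mathcal G_k|$ is at least an absolute multiple of $c\sqrt{\log(1+N)}$. The $L^1$ and $L^2$ norms of a Gaussian seminorm are equivalent (for both facts see Ledoux and Talagrand 1991, Chapter 3). The Paley–Zygmund inequality finishes the proof. $\square$

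Let $G$ be as in (A.9). By (E3), the following situations exhaust all possibilities:

- (a) an LV estimator, with $\kappa\Lambda\to\infty$;
- (b) $\hat\varphi_X$ in Case 2, with $\kappa\Lambda$ bounded;
- (c) $\tilde\varphi_\epsilon$;
- (d) $\tilde\varphi_X$, with $G(T)/\lambda[\rho_\epsilon<1]\to\infty$;
- (e) an LV estimator with $\kappa\Lambda$ bounded, other than (b);
- (f) $\tilde\varphi_X$, with $G(T)\lesssim\lambda[\rho_\epsilon<1]$.

Let $j=x$ for the estimator $\hat\varphi_\epsilon$, and $j=\epsilon$ for the other three.

**Step 1: One additional bump in (a)–(d).** Choose $\gamma_n\to0$ so slowly that, with $L=\gamma_n\Lambda$:

- $\gamma_n/\delta_n\to\infty$ and $L\to\infty$;
- $L\kappa\to\infty$, except in (b);
- $\gamma_nG(T)\to\infty$ in (d).

Fix a finite admissible sequence, possibly empty, for which the sum in the definition of admissibility is less than one. Add the bump $(T,d,L)$ with $T=T_n$ and $d=\ell_u\vee\ell_v$. The result is admissible for large $n$.

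We have $|\varphi_\Pi'|\lesssim L$ and $1/\ell_u\lesssim L$, and the earlier bumps contribute a fixed amount to $|A|$. So (A.11) and (A.12) give $\bar L\lesssim L$ for large $n$.

Put $\sigma=\ell\vee1$ and $\tau_k=T-(k-1)\sigma$ for $1\le k\le N$. In (a) with $\rho_j<\rho\wedge1$, we have $d=\ell_j$, and $d/\sigma$ is a positive power of $T$. In that case take $N=\lfloor T^\alpha\rfloor$, with $\alpha\in(0,1/6]$ so small that $N\sigma\le d/8$. In all other cases take $N=1$. In every case $m_j(\tau_k)\asymp m_j(T)$.

Let $\eta_k(s)=H((s-\tau_k)/\sigma)$. We claim that
$$\Big|\int_0^{\tau_k}\frac{\eta_kA}b\Big|\gtrsim\frac{L\ell}{m(\tau_k)}.\tag{A.15}$$
Outside (b), $L\ell\to\infty$ and $\eta_k=h=1$ on $[\tau_k-\ell/4,\tau_k]$, so Lemma 4 gives the claim.

In (b) we have $L\ell\to0$, $\ell_u=d=T$, $N=1$, and $h=1$ on the support of $\eta_1$. Also $|Q(\theta,LT)|\gtrsim1$ and $|Q(\theta,Ls)-Q(\theta,LT)|\lesssim L|T-s|$. By (A.14) and (E2), the integral equals
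$$LQ(\theta,LT)\int_0^T\frac{\eta_1}{b_0}+O\Big(\frac{L^2\ell^2+\ell/T}{m}\Big),$$
and (A.15) follows.

Set $\zeta_k=m(\tau_k)\xi_{\tau_k}/(L\kappa)$. By (E2), $|\zeta_k|\lesssim\ell/\kappa\le\sqrt T$. Fourier inversion gives
$$\int\xi_t(z)\check\eta_k(z)\,dz=\int_0^t\frac{\eta_kA}{b},\qquad\int\check\eta_k=\eta_k(0)=0 .$$
In particular $\int\zeta_l\check\eta_k=0$ if $l>k$ or $l=0$. Since $f_Z\gtrsim g$ and $\sigma\ge1$, we also have $\int|\check\eta_k|^2/f_Z\lesssim\sigma$. For such $l$, the Cauchy–Schwarz inequality and (A.15) yield
$$\operatorname{Var}(\zeta_k-\zeta_l)\ge\frac{|\int\zeta_k\check\eta_k|^2}{\int|\check\eta_k|^2/f_Z}\gtrsim\frac{\ell^2}{\kappa^2\sigma}=1 .$$
By Lemma 5, with probability at least $c_0-o(1)$,
$$\max_km(\tau_k)|\mathbb G_n\xi_{\tau_k}|\gtrsim L\kappa\sqrt{\log(1+N)}.\tag{A.16}$$

The other terms are negligible:

- By Lemma 1(i), $\max_km(\tau_k)|\Gamma(\tau_k)|=O_P(\kappa\sqrt{\log(1+N)})$.
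- By (A.4), $\max_km(\tau_k)|\mathcal R(\tau_k)|=o_P(L\kappa)$.
- For $\hat\varphi_\epsilon$ in (a), $\max_k|\mathbb G_ne^{\mathrm i\tau_kY_1}|=O_P(\sqrt{\log(1+N)})$, while $L\kappa\to\infty$.
- In (c) and (d), $m(T)\,T\sqrt n\,\mathbb E_nW=O_P(1)$, while $L\kappa\to\infty$.
- In (d), the first term of (A.8) at $t=T$ is $O_P(n^{-1/2}/m_\epsilon)$, while $\gamma_nG(T)\to\infty$.

Use $|e^z-1|\ge|z|/2$ for small $z$ in (A.7), (A.8) and $\tilde\varphi_\epsilon=\varphi_\epsilon e^{\tilde\Delta}$. It follows from (A.16) that the uniform error is $\gtrsim\gamma_nn^{-1/2}R$ with probability at least $c_0-o(1)$.

**Step 2: A fixed distribution in (a)–(d).** Write $\varrho_n=\delta_nn^{-1/2}R$. By Step 1 we can choose $n_1<n_2<\cdots$ inductively, adding the $l$-th bump at $T_{n_l}$. We do this so that, under the distribution with $l$ bumps, the error at sample size $n_l$ exceeds $2l\varrho_{n_l}$ with probability at least $c_0/2$.

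A later bump changes each density in $L^1$ by at most four times its weight, and that weight tends to zero as its center tends to infinity. We can therefore make the sequence so sparse that, for each $l$, all later bumps together have two small effects. They change the law of the first $n_l$ observations by at most $c_0/4$ in total variation. They change the target by at most $l\varrho_{n_l}$ uniformly.

Under the resulting fixed distribution, the error at $n_l$ exceeds $l\varrho_{n_l}$ with probability at least $c_0/4$ for every $l$. Hence it is not $O_P(\varrho_n)$.

**Step 3: Situations (e) and (f).** Use the base distributions and the points $\tau_k=T-k+1$, $1\le k\le N$. Take $N=\lfloor T^\alpha\rfloor$ with small $\alpha>0$ if the rate contains $\sqrt{\log T}$, and $N=1$ otherwise. Again $m_j(\tau_k)\asymp m_j(T)$.

Since $\sup_{|s|\ge1}|\varphi_{Y_1}(s)|<1$ and $\varphi_{Y_1}(\tau_k)\to0$, Lemma 5 applies to $\zeta_k=e^{\mathrm i\tau_kY_1}$ and to $\zeta_k=e^{\mathrm i\tau_kY_2}$. With $N=1$ it also applies to $e^{\mathrm iTY_1}-e^{\mathrm iTY_2}$, whose variance is $2-2|\varphi_\epsilon(T)|^2$.

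In (e), one distribution is OS and the other has exponent greater than one, so $\kappa\sqrt{\log T}\to0$. The OS base distribution has a bounded logarithmic derivative. In Case 2, Lemmas 1 and 2 therefore give $\sqrt n\max_km(\tau_k)|\Delta(\tau_k)|=o_P(1)$. In Case 3 the same holds for $\Delta^\circ$. By (A.6) and (A.7), the leading term of $\sqrt n\,b\log(\text{estimator}/\text{target})$ at $\tau_k$ is

- $\mathbb G_ne^{\mathrm i\tau_kY_1}$ for $\hat\varphi_\epsilon$ in Case 2;
- $\mathbb G_ne^{\mathrm i\tau_kY_2}$ for $\hat\varphi_X$ in Case 3;
- $\mathbb G_n(e^{\mathrm iTY_1}-e^{\mathrm iTY_2})$ for $\hat\varphi_\epsilon$ in Case 3, where $N=1$.

In (f), $\bar L\lesssim1+1/\ell_\epsilon=o(\Lambda)$. By (A.9), the second term of (A.8) is $o_P(n^{-1/2}\tilde R_X)$. The first term at $\tau_k$ has modulus of order $n^{-1/2}|\mathbb G_ne^{\mathrm i\tau_kY_1}|/m_\epsilon$.

In both situations $R\asymp\sqrt{\log(1+N)}/m_j$. Lemma 5 shows that the error is $\gtrsim n^{-1/2}R$ with probability at least $c_0-o(1)$. $\square$

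### A.6 Proof of Theorem 3(ii) and (iii)

Use the LV triple with a single bump, taking $d=\ell$ and $L=\Lambda$. Under either set of hypotheses, $L\ell\to\infty$. Also $w_j\asymp m_j(T)$. For a small constant $c_1>0$, put
$$\alpha_n=c_1n^{-1/2}\ell^{-1/2}(1\wedge\ell)^{3J/2},\qquad r_n=\alpha_nL\ell/m .$$
If $\rho\le1$, then $r_n=c_1n^{-1/2}\kappa\Lambda/m$. Otherwise $r_n$ is this quantity times a negative power of $T$. In both cases $r_n\to0$ and $\alpha_n/m=o(r_n)$.

**Step 1: A second pair of characteristic functions.** Let $H_1(s)=H(4(s-T+\ell/8)/\ell)$ and $H_2(s)=H_1(s-\ell/4)$. They are supported in $[T-\ell/4,T]$ and $[T,T+\ell/4]$, where $h=1$. By Lemma 4, the numbers $B_k=\int H_kA/b$ satisfy $|B_k|\asymp L\ell/m$.

For complex $z$, put $\eta_z=\alpha_n(H_1-zH_2)$. Uniformly on the disk $|z-B_1/B_2|\le1$,
$$\frac1{\alpha_n}\int_0^\infty\frac{A\eta_z}{b+\eta_z}=B_1-zB_2+o(L\ell/m).$$
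The left side is holomorphic in $z$, so by Rouché's theorem it vanishes somewhere in the disk. Let $\eta$ be the corresponding $\eta_z$ on $[0,\infty)$, extended by $\eta(-s)=\overline{\eta(s)}$. Define
$$D(t)=-\int_0^t\frac{A\eta}{b+\eta},\qquad\varphi_X^*=\varphi_Xe^D,\qquad\varphi_\epsilon^*=\varphi_\epsilon(1+\eta/b)e^{-D}.$$
Then $D(-t)=\overline{D(t)}$, and $D$ vanishes outside $\{||t|-T|\le\ell/4\}$. Also $\|D\|_\infty\lesssim r_n$ and $|D(T)|\asymp r_n$. Since $\eta(T)=0$,
$$|\varphi_X^*(T)-\varphi_X(T)|\asymp m_xr_n,\qquad|\varphi_\epsilon^*(T)-\varphi_\epsilon(T)|\asymp m_\epsilon r_n.\tag{A.17}$$
Direct calculation gives
$$\varphi_X^*\varphi_\epsilon^*=b+\eta,\qquad(\varphi_X^*)'\varphi_\epsilon^*=(A+D')(b+\eta)=\varphi_X'\varphi_\epsilon.\tag{A.18}$$

**Step 2: Positivity of the new densities.** On the support of $\eta$, use (A.13) to expand $1/b$ and $A/b$ in powers of $e^{\pm\mathrm iLs}$. The coefficients decay geometrically, so (A.10) and (E1) give
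$$\|\eta/b\|_\Pi\lesssim\alpha_n/m,\qquad\|A\eta/b\|_\Pi\lesssim L\alpha_n/m .$$
Since $D'=-(A\eta/b)\sum_{k\ge0}(-\eta/b)^k$, it follows that $\|D'\|_\Pi\lesssim r_n/\ell$. Hence $|x\check D(x)|\lesssim r_n\Pi(x)/\ell$, which gives $|\check D(x)|\lesssim r_n\Pi(x)$ for $|x|\ge1/\ell$. For $|x|<1/\ell$ we have $|\check D(x)|\lesssim\ell r_n$ and $\Pi(x)\gtrsim\ell$. Thus $\|D\|_\Pi\lesssim r_n$.

Now $\varphi_X^*-\varphi_X=h\varphi_X(e^D-1)$ and $\|h\varphi_X\|_\Pi\lesssim w_x$. By (A.10), $\|\varphi_X^*-\varphi_X\|_\Pi\lesssim r_nw_x$. Likewise $\|\varphi_\epsilon^*-\varphi_\epsilon\|_\Pi\lesssim r_nw_\epsilon$.

By Lemma 3 the original densities are at least $w_j\Pi/2$. The inverse transforms of $\varphi_X^*$ and $\varphi_\epsilon^*$ are real, integrate to one, and therefore satisfy
$$f_X^*/f_X=1+O(r_n),\qquad f_\epsilon^*/f_\epsilon=1+O(r_n)\quad\text{uniformly}.\tag{A.19}$$
They are densities, and they obey Assumptions 2 and 3 with $M=2M_0$ for large $n$.

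**Step 3: The first measurement.** Under $P$, let $X$ and $\epsilon_2$ be independent with densities $f_X$ and $f_\epsilon$. Under $P^*$, use $f_X^*$ and $f_\epsilon^*$. Let $f_Z,f_Z^*$ be the densities of $Y_2$, and let $\chi(y),\chi^*(y)$ be the conditional means of $X$ given $Y_2=y$. The Fourier transform of $\chi f_Z$ is $-\mathrm i\varphi_X'\varphi_\epsilon$, so (A.18) gives
$$f_Z^*-f_Z=\check\eta,\qquad\chi^*f_Z^*=\chi f_Z,\qquad|\chi f_Z|\le\mathbb E|X|\,\|f_\epsilon\|_\infty\lesssim1.\tag{A.20}$$

Under $P$, given $(X,\epsilon_2)$ with $Y_2=y$, draw $X'$ from the $P^*$-conditional law of $X$ given $Y_2=y$. Draw an independent standard normal variable $N_0$ and set
$$\epsilon_1=X'-\chi^*(y)+N_0 .$$
Under $P^*$, define $\epsilon_1$ in the same way with the two laws exchanged.

Then $\mathbb E[\epsilon_1\mid X,\epsilon_2]=0$. By (A.19), $f_Z\asymp f_Z^*$. Hence $\mathbb E|\epsilon_1|^p\lesssim1+\mathbb E^*|X|^p$ and
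$$\mathbb E[\epsilon_1^2q(Y_2)]\lesssim\mathbb E^*[(1+X^2)q(Y_2)]\lesssim\int q\qquad(q\ge0).$$
The same holds with the laws exchanged. So $P,P^*\in\mathcal M$ when $M$ is large enough.

**Step 4: The two-point bound.** Given $Y_2=y$, the variable $X+X'$ has the same law under $P$ and $P^*$. The two conditional laws of $Y_1$ are the convolutions of this law with $N(-\chi^*(y),1)$ and $N(-\chi(y),1)$. Their Kullback–Leibler divergence is at most $(\chi(y)-\chi^*(y))^2/2$.

By (A.20), $|\chi-\chi^*|\lesssim|\check\eta|/(f_Zf_Z^*)$, and both densities are $\gtrsim g$. The divergence between the two laws of $(Y_1,Y_2)$ is therefore at most
$$\int\frac{\check\eta^2}{f_Z}+\frac12\int(\chi-\chi^*)^2f_Z^*\lesssim\int\check\eta(y)^2(1+|y|)^{3J}dy\lesssim\alpha_n^2\,\ell\,(1\wedge\ell)^{-3J}=\frac{c_1^2}n .$$
For small $c_1$, Pinsker's inequality shows that the laws of the two samples are within $1/2$ in total variation. Under at least one of them, any estimator then misses its target by half the separation in (A.17) or more, with probability at least $1/4$ (Le Cam's two-point argument; see Tsybakov 2009, Chapter 2). Substituting the value of $r_n$ proves parts (ii) and (iii). $\square$
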